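\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\veps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Mixtures of Linear Regressions by Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

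\begin{document}
\maketitle

\begin{abstract}
In a Mixture of Linear Regressions (MLR), every label is produced by one of $k$ unknown linear functions, and the learner is not told which. Li and Liang showed that for fixed $k$ these functions can be recovered from $N=\tilde O(d)$ samples in time $\tilde O(Nd)$, even if each component has its own unknown Gaussian covariance. This paper gives a short, elementary proof. A single polynomial division extrapolates the characteristic function of the residuals to a high frequency, where a top eigenvector is a descent direction. We obtain the bound that Li and Liang state with their proof, in which the coefficient of $d$ has exponent $O(k)$, with better dependence on the accuracy and the separation. Their main text prints a coefficient that is polynomial in $k$. Neither their argument nor ours gives that form for growing $k$, and we prove a low-degree lower bound as evidence against it.
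\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the recovery of Mixtures of Linear Regressions. An observation $(x,\alpha)$ is obtained by picking a hidden component $i$ with probability $p_i$, drawing $x\in\R^d$ from that component's distribution, and reporting $\alpha=\ip{w_i}{x}$. The task is to find the weights $w_1,\dots,w_k$.

Most guarantees for this model take $x$ to be standard Gaussian in every component. Second moments then reveal the span of the weights. \citet{LL18} allowed a different unknown covariance in each component, which hides this span, and still used a number of samples nearly linear in $d$. Their proof has many parts. It learns univariate Gaussian mixtures by the theorem of \citet{MV10}, clusters the resulting variances to design a polynomial, extracts a $k$-dimensional subspace using a gap-free Wedin theorem, and searches that subspace at random. This gives a warm start, which is refined by stochastic gradient descent on a logarithmic objective with its own analysis.

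We keep their plan of decreasing the smallest residual variance, and replace all of these parts by one step that works at every scale. The step fits a polynomial $R$ of degree $k$, computes the remainder of $z^K$ modulo $R^2$ for a large $K$, uses the remainder to reweight the sample covariance, and moves along the top eigenvector. The only outside tools in its analysis are standard concentration inequalities.

\paragraph{Organization.}
Earlier work is discussed in Section~\ref{sec:related}. Section~\ref{sec:result} states the theorem and compares it with the two forms printed in \citet{LL18}. Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:algo} gives the algorithm and its lemmas. The complete proof is in Appendices~\ref{app:step}--\ref{app:tools}. Appendix~\ref{app:lower} proves the lower bound and is not needed for the theorem.

\section{Related Work}\label{sec:related}

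The closest work is \citet{LL18}, and we know of no other proof of a nearly linear sample bound in their setting. Three ideas below are theirs: measuring progress by the smallest residual variance, combining moment matrices through a polynomial so as to suppress the covariances, and removing the components one at a time.

Much more is known for standard Gaussian covariates. \citet{CLS20} obtained a cost subexponential in $k$, \citet{DK20} a quasi-polynomial one, and \citet{CQW26} a polynomial one. These results do not cover different unknown covariances. From \citet{CLS20} we take the observation that the smallest variance dominates at high frequencies. Bounded functions of the residual at the current scale, and least squares on the points with small residual, also appear in \citet{CQW26}.

The other ingredients are classical. Eigenvectors of label-weighted covariances are the principal Hessian directions of \citet{Li92}. Fitting a polynomial that annihilates a sum of exponentials is Prony's method. Testing moments against a squared polynomial is a standard device for discrete measures; see, e.g., \citet{WY20}. Reaching a distant term of a linear recurrence by a polynomial remainder is the method of \citet{Fid85}. Our contribution is to use this extrapolation to find the descent direction, with an error bound that needs no separation between the variances.

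\section{Problem Definition and Our Result}\label{sec:result}

The data points are independent copies of $(x,\alpha)$, where
\begin{equation}\label{eq:model}
i\sim(p_1,\dots,p_k),\qquad x\sim\mathcal N(0,\bSigma_i^2),\qquad \alpha=\ip{w_i}{x}.
\end{equation}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms. For a polynomial $F(z)=\sum_\ell F_\ell z^\ell$ and $t>0$, let $\|F\|_t=\sum_\ell|F_\ell|t^\ell$; thus $\|F\|_1$ is the sum of the absolute values of the coefficients. High probability means at least $1-d^{-C}$ for any prescribed constant $C$. Time counts operations on real numbers, including elementary functions and Gaussian draws.

\paragraph{Assumptions.}
We use the assumptions of \citet{LL18}, with $k,d\ge2$ and with $k,\sigma,\pmin,\Delta$ known.
\begin{enumerate}
\item[\textbf{(A1)}] $\bI\preceq\bSigma_i\preceq\sigma\bI$ for all $i$.
\item[\textbf{(A2)}] $p_i\ge\pmin>0$ for all $i$.
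\item[\textbf{(A3)}] $\|w_i\|\le1$ for all $i$, and $\|w_i-w_j\|\ge\Delta$ for $i\ne j$, where $0<\Delta<1$.
\end{enumerate}
We abbreviate $B=\sigma/\pmin$, and note that $B\ge k$.

\paragraph{Our result.}
The guarantee is the following.

\begin{theorem}[Main]\label{thm:main}
Under \eqref{eq:model} and \textbf{(A1)}--\textbf{(A3)}, for every $\veps\in(0,1)$, Algorithm~\ref{alg:all} reads at most
\[
N=d\log d\cdot\log^2(2/\Delta)\cdot B^{O(k)}
\]
data points and runs in time $\big(Nd+B^{O(k^2)}\big)\cdot O\big(\log\frac{dB}{\Delta\veps}\big)$. With high probability there is a permutation $\pi$ such that its outputs satisfy $\|v_j-w_{\pi(j)}\|\le\veps$ for $j=1,\dots,k$.
\end{theorem}

Theorem~1 of \citet{LL18} is printed with two different sample sizes, each with running time $Nd\cdot\mathrm{polylog}$:
\begin{align}
N&=d\log(d/\veps)\cdot(B/\Delta)^{O(k)}+\big(B/(\Delta\veps)\big)^{O(k^2)}
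&&\text{(their Appendix C, with the proof)},\label{eq:LLproof}\\
N&=d\log(d/\veps)\cdot\poly(kB/\Delta)+(B/\Delta)^{O(k^2)}
&&\text{(their Section 3)}.\label{eq:LLtext}
\end{align}
Theorem~\ref{thm:main} implies \eqref{eq:LLproof}, including the running time, for all values of the parameters. It is stronger in that the sample size has no $k^2$ in an exponent, does not depend on $\veps$, and is polylogarithmic in $1/\Delta$. It also implies \eqref{eq:LLtext} when $k$ is bounded, and when $d\le(B/\Delta)^{O(k^2)}$.

We do not prove \eqref{eq:LLtext} in the remaining range, if the degree of $\poly$ is meant to be independent of $k$. The original argument does not give this either: the signal guaranteed by its Lemma~1 is exponentially small in $k$, and must exceed a sampling error of order $\sqrt{d/m}$ from $m$ points (its Lemma~8). The next statement indicates that \eqref{eq:LLproof} is the correct form.

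\begin{proposition}[Exponential coefficient]\label{prop:lower}
There is a constant $c>0$ with the following property. For every $d\ge2$ and every $k$ divisible by $4$, there is an instance with $\pmin=1/k$, $\sigma=O(k^{3/2})$ and $1/\Delta=O(k^2)$, and a number $\nu>0$, as follows. Let $\mathbb P$ be the law of $N\le c\,2^kd$ points from a uniformly random rotation of the instance. Let $\mathbb Q$ be obtained by replacing the covariates with independent $\mathcal N(0,\nu\bI)$ vectors. Then
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le\sqrt{\mathrm{Var}_{\mathbb Q}f}
\]
for every $f\in L^2(\mathbb Q)$ that is a polynomial of degree at most $c\,2^{-k}d$ in the covariates, with coefficients depending arbitrarily on the labels.
\end{proposition}

For $d=2^{k^3}$ and $\veps=k^{-4}$, the bound \eqref{eq:LLtext} is $d\cdot\poly(k)$. An algorithm meeting it could tell $\mathbb P$ from $\mathbb Q$, by checking its output on a fresh point, far below the threshold $c\,2^kd$. Lower bounds for polynomials do not rule out all efficient algorithms \citep{Mao26}, so this is evidence against \eqref{eq:LLtext} and not a disproof.

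\section{Overview}\label{sec:overview}

To learn one weight, we drive
\[
s(a)=\min_i\|\bSigma_i(w_i-a)\|
\]
to zero. Fix a point $a$ and a scale $\tau>0$, which should be thought of as $\tau\approx s(a)$. Let $r=(\alpha-\ip{a}{x})/\tau$ be the scaled residual, and put
\[
s_i=\frac{\|\bSigma_i(w_i-a)\|}{\tau},\qquad u_i=\frac{\bSigma_i^2(w_i-a)}{\tau},\qquad q_i=e^{-s_i^2},\qquad q=\max_iq_i=e^{-s(a)^2/\tau^2}.
\]
Moving $a$ along $u_i$ decreases $s_i$, and $s_i\le\|u_i\|\le\sigma s_i$ by \textbf{(A1)}.

\paragraph{A high frequency gives a direction.}
For $x\sim\mathcal N(0,\bSigma^2)$ we have $\E\cos\ip{b}{x}=e^{-\|\bSigma b\|^2/2}$. Differentiating twice in $b$ gives $\E[\cos\ip{b}{x}\,xx^\top]=e^{-\|\bSigma b\|^2/2}(\bSigma^2-\bSigma^2bb^\top\bSigma^2)$. To a polynomial $F$ we attach the function $\psi_F(r)=\sum_\ell F_\ell\cos(\sqrt{2\ell}\,r)$. Taking $b=\sqrt{2\ell}\,(w_i-a)/\tau$ and summing over $\ell$ and $i$, we get
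\begin{align}
L(F)&:=\E[\psi_F(r)]=\sum_ip_iF(q_i),\label{eq:L}\\
\bM(F)&:=-\E[\psi_F(r)\,xx^\top]=\sum_ip_i\Big(2q_iF'(q_i)\,u_iu_i^\top-F(q_i)\,\bSigma_i^2\Big).\label{eq:M}
\end{align}
In particular, $\bM(z^K)=\sum_ip_iq_i^K(2Ku_iu_i^\top-\bSigma_i^2)$. For $K=\poly(B)$, the factor $2K$ makes the unknown covariances negligible, and the factor $q_i^K$ suppresses every component whose $s_i$ is not nearly minimal. The top eigenvector is therefore, up to sign, a descent direction for $s$.

\paragraph{Low frequencies determine the high one.}
The matrix $\bM(z^K)$ has size about $q^K$, so estimating it directly would take $e^{\poly(B)}$ samples. However, \eqref{eq:M} depends only on the values of $F$ and $F'$ at the $q_i$. If $R$ has degree $k$ and vanishes at these points, then
\[
\bM(z^K)=\bM(P),\qquad\text{where } P=z^K\bmod R^2 .
\]
The coefficients of $P$ are at most $K^{O(k)}q^K$, however close the $q_i$ are to each other. The sampling error thus carries the same factor $q^K$ as the signal, and $dK^{O(k)}$ samples suffice. It is enough for $R$ to be small at the $q_i$, so we never have to learn the mixture of residuals.

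\section{Algorithm}\label{sec:algo}

Given a failure parameter $\delta\in(0,1/2)$, set
\[
\kappa=\frac{\pmin}{16\sigma^2},\quad K=\lceil\kappa^{-2}\rceil,\quad\gamma=K^{-4},\quad\xi=\frac{\pmin}{3}\Big(\frac\gamma2\Big)^{2k},\quad m=\Big\lceil\frac{C_0\sigma^4}{\xi^2}\Big(d+\log\frac k\delta\Big)\Big\rceil,
\]
where $C_0$ is a large absolute constant. Note that $\kappa\le1/16$, $K\ge256k^2$ and $1/\xi=B^{O(k)}$.

A \emph{batch} consists of $m$ fresh data points. Let $\hL$ and $\hM$ be defined like $L$ and $\bM$, with the expectation replaced by the average over the batch. The batch is \emph{accurate} at $(a,\tau)$ if
\begin{equation}\label{eq:accurate}
|\hL(F)-L(F)|\le\xi\|F\|_1\quad\text{and}\quad\|\hM(F)-\bM(F)\|\le\xi\|F\|_1\qquad\text{whenever }\deg F\le2k.
\end{equation}
This has probability at least $1-\delta$ (Lemma~\ref{lem:conc}).

\subsection{One Step Toward a Weight}\label{sec:step}

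In this subsection the mixture may have fewer than $k$ components, and only \textbf{(A1)} and \textbf{(A2)} are used. \textsc{Fit} (Algorithm~\ref{alg:fit}) finds the polynomial $R$. Its largest root also estimates $q$, which lets us measure progress.

\begin{algorithm}[h]
\caption{\textsc{Fit}$(a,\tau)$}\label{alg:fit}
\begin{algorithmic}[1]
\STATE Draw a batch, which defines $\hL$ and $\hM$ at $(a,\tau)$.
\STATE List all $R(z)=\prod_{j=1}^k(z-c_j)$ with $c_1,\dots,c_k\in\xi\mathbb Z\cap[0,1]$ and $\hL(R^2)\le2\cdot4^k\xi$.
\STATE Return a listed $R$ whose largest root $\theta$ is as small as possible. Abort if there is none.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Fit]\label{lem:fit}
If the batch is accurate, then \textsc{Fit} returns $R$ with $|R(q_i)|\le\gamma^k$ for all $i$, and $q-\gamma\le\theta\le q$.
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
If in addition $s(a)\le\tau$, then $P=z^K\bmod R^2$ satisfies $\|\hM(P)-\bM(z^K)\|\le\sigma^2q^K$.
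\end{lemma}

\textsc{Step} (Algorithm~\ref{alg:step}) applies the power method to $\hM(P)$ and tries both signs.

\begin{algorithm}[h]
\caption{\textsc{Step}$(a,\tau)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE Run \textsc{Fit}$(a,\tau)$ to get $R$ and $\hM$. Let $P=z^K\bmod R^2$.
\STATE Draw $g\sim\mathcal N(0,\bI)$. Let $v$ be a unit vector parallel to $\hM(P)^Jg$, where $J=\lceil\log_4(4d/\delta^3)\rceil$.
\STATE Let $a_\pm=a\pm(\tau\sqrt\kappa/\sigma)\,v$, and run \textsc{Fit}$(a_\pm,\tau)$ to get $\theta_\pm$.
\STATE Return $a_+$ if $\theta_+\ge\theta_-$, and $a_-$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Progress]\label{lem:step}
If $s(a)\le\tau$, then with probability at least $1-5\delta$, \textsc{Step}$(a,\tau)$ returns a point $a'$ with $s(a')\le\tau\sqrt{1-\kappa/2}$.
\end{lemma}

\subsection{Learning All the Weights}\label{sec:all}

The cost of a step does not depend on $\tau$. We can therefore repeat it until the residuals of one component are so small that its data points can be recognized. What remains for that component is ordinary least squares. For a large constant $C_1$, set
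\[
\delta=\Big(\frac{\Delta}{dB^k}\Big)^{C_1},\qquad\rho=\delta\Delta,\qquad T=\Big\lceil\frac4\kappa\ln\frac{\sigma}{\rho^2}\Big\rceil.
\]
Say that $a$ \emph{matches} $(x,\alpha)$ if $|\alpha-\ip{a}{x}|\le\rho$. To draw a batch of points with a given property, we read $\lceil2m/\pmin\rceil$ fresh points and keep the first $m$ that have it, aborting if there are too few.

\begin{algorithm}[h]
\caption{Learning all the weights}\label{alg:all}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,k$}
\STATE Set $a_j\leftarrow0$. For $t=0,\dots,T-1$, update $a_j\leftarrow\textsc{Step}\big(a_j,\ \sigma(1-\kappa/2)^{t/2}\big)$, using batches of points matched by none of $a_1,\dots,a_{j-1}$.
\STATE Draw a batch $\mathcal S$ of points matched by $a_j$.
\STATE Set $v_j\leftarrow0$. Repeat $\lceil4\sigma^2\ln(1/\veps)\rceil$ times: $v_j\leftarrow v_j+\frac{1}{2\sigma^2m}\sum_{(x,\alpha)\in\mathcal S}(\alpha-\ip{v_j}{x})\,x$.
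\ENDFOR
\STATE Return $v_1,\dots,v_k$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

Unknown covariances stop mattering at a high enough frequency, and for a mixture of $k$ components that frequency can be reached from $2k$ low ones. This gives the guarantee of Li and Liang from three short lemmas. The exponent $k^2$ now appears only in the running time, through the exhaustive search in \textsc{Fit}, and a better search might remove it. Proposition~\ref{prop:lower} suggests that the exponential coefficient of $d$ cannot be removed.

\appendix

\section{Proofs for One Step Toward a Weight}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Every monic $R$ of degree $k$ with roots in $[0,1]$ has $\|R^2\|_1\le4^k$, so $|\hL(R^2)-L(R^2)|\le4^k\xi$.

Round each $q_i$ down to the grid, and add zeros if needed to get $k$ roots. The polynomial with these roots has absolute value at most $\xi$ at every $q_i$. By \eqref{eq:L} it is listed, and hence $\theta\le q$.

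The returned $R$ satisfies $\pmin R(q_i)^2\le L(R^2)\le3\cdot4^k\xi=\pmin\gamma^{2k}$ for every $i$. In particular, $(q-\theta)^k\le R(q)\le\gamma^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
We have $1/3\le q\le1$, and the roots of $R$ lie in $[0,q]$. The norm $\|F\|_q$ is submultiplicative and bounds $|F|$ on $[0,q]$. For $c\in[0,q]$, the quotient of $z^\ell$ by $z-c$ is $\sum_{j<\ell}c^{\ell-1-j}z^j$. It has norm at most $\ell q^{\ell-1}$, as does the derivative of $z^\ell$. So on polynomials of degree at most $K$, taking such a quotient or a derivative multiplies the norm by at most $3K$.

Write $z^K=SR^2+P$. Since $S$ is obtained from $z^K$ by $2k$ such quotients,
\[
\|S\|_q\le(3K)^{2k}q^K,\qquad\|R\|_q\le2^k,\qquad\|S\|_q\|R\|_q\le\Gamma:=(18K^2)^kq^K.
\]

\emph{Sampling error.} As $\deg P<2k$, we have $\|P\|_1\le9^k\|P\|_q\le9^k(q^K+2^k\Gamma)\le2\cdot18^k\Gamma$. By \eqref{eq:accurate} and the choice of $\xi$,
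\[
\|\hM(P)-\bM(P)\|\le2\cdot18^k\xi\,\Gamma\le\gamma^k\Gamma.
\]

\emph{Bias.} Let $G=z^K-P$. Then $G=(SR)R$ and $G'=(S'R+2SR')R$, so Lemma~\ref{lem:fit} gives $|G(q_i)|\le\gamma^k\Gamma$ and $|G'(q_i)|\le9K\gamma^k\Gamma$. Also $2q_i\|u_i\|^2\le2\sigma^2s_i^2e^{-s_i^2}\le\sigma^2$. By \eqref{eq:M},
\[
\|\bM(z^K)-\bM(P)\|=\|\bM(G)\|\le(9K+1)\sigma^2\gamma^k\Gamma.
\]
The two errors add up to at most $10K\sigma^2\gamma^k\Gamma=10K(18/K^2)^k\sigma^2q^K\le\sigma^2q^K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
After rescaling $a$, the weights and the labels, we may take $\tau=1$. Let $v_*$ be a unit eigenvector for the largest eigenvalue of $\hM(P)$. With probability at least $1-5\delta$, the three batches are accurate, $|\ip{g}{v_*}|\ge\delta$, and $\|g\|^2\le d/\delta$. We work on this event.

It suffices to show that
\begin{equation}\label{eq:goal}
\min\{s(a_+)^2,\ s(a_-)^2\}\le1-3\kappa/4.
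\end{equation}
Indeed, Lemma~\ref{lem:fit} and $\gamma\le\kappa/(4e)$ then give
\[
e^{-s(a')^2}\ge\max\{\theta_+,\theta_-\}\ge e^{-1+3\kappa/4}-\gamma\ge e^{-1+\kappa/2}.
\]
If $s(a)\le1/2$, then $s(a_\pm)\le1/2+\sqrt\kappa\le3/4$ and \eqref{eq:goal} holds. So assume $1/2<s(a)\le1$.

\emph{The direction.} Put
\[
\bH=\sum_ip_i(q_i/q)^Ku_iu_i^\top,\qquad\bA=\frac{\hM(P)}{2Kq^K}.
\]
Then $\bH\succeq0$, and a term with $q_i=q$ shows that $\|\bH\|\ge\pmin/4$. By \eqref{eq:M} and Lemma~\ref{lem:extra}, $\|\bA-\bH\|\le\sigma^2/K\le0.01\pmin$. So the largest eigenvalue $\lambda$ of $\bA$ is at least $0.24\pmin$, and the smallest is at least $-0.01\pmin$. The eigenvalues below $\lambda/2$ thus have absolute value at most $\lambda/2$, and their eigenvectors carry at most $4^{-J}\|g\|^2/\ip{g}{v_*}^2\le1/4$ of $\|v\|^2$. Therefore
\[
v^\top\bH v\ge v^\top\bA v-0.01\pmin\ge\Big(\frac34\cdot0.12-0.02\Big)\pmin\ge\frac{\pmin}{16}=\kappa\sigma^2.
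\]

\emph{The gain.} Since the $p_i$ sum to one, some component $i$ satisfies
\[
e^{-K\omega}\ip{u_i}{v}^2\ge\kappa\sigma^2,\qquad\text{where }\omega=s_i^2-s(a)^2\ge0.
\]
This gives $|\ip{u_i}{v}|\ge\sigma\sqrt\kappa$. Since $\ip{u_i}{v}^2\le\sigma^2s_i^2\le\sigma^2(1+\omega)\le\sigma^2e^\omega$, it also gives $\omega\le\ln(1/\kappa)/(K-1)\le\kappa/4$. Choosing the sign in $a_\pm$ to be that of $\ip{u_i}{v}$, we obtain
\[
\|\bSigma_i(w_i-a_\pm)\|^2=s_i^2-\frac{2\sqrt\kappa}{\sigma}|\ip{u_i}{v}|+\frac{\kappa}{\sigma^2}\|\bSigma_iv\|^2\le\Big(1+\frac\kappa4\Big)-2\kappa+\kappa,
\]
which proves \eqref{eq:goal}.
\end{proof}

\section{Proof for Learning All the Weights}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Samples.} The algorithm reads at most $N/k$ points, where
\[
N:=k^2(3T+1)\lceil2m/\pmin\rceil\le B^{O(k)}\big(d+\log(1/\delta)\big)\log(1/\delta).
\]
This is within the stated bound. The constant in the exponent here does not depend on $C_1$, so taking $C_1$ large makes any term $O(N\delta)$ at most $d^{-C}$. We show that the failure probability is $O(N\delta)$.

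\emph{An ideal run.} Consider a run that sees the hidden components. After computing $a_j$, it lets $\pi(j)$ minimize $\|\bSigma_i(w_i-a_j)\|$ over $i\notin\{\pi(1),\dots,\pi(j-1)\}$. From then on it interprets ``matched by $a_j$'' as ``drawn from component $\pi(j)$''.

Each point is eligible for the current batch with probability at least $\pmin$. By Chernoff's bound, a batch falls short with probability at most $e^{-m/4}\le\delta$. Otherwise, given the past, it is an i.i.d.\ sample from the mixture of the eligible components, which satisfies \textbf{(A1)} and \textbf{(A2)}. Since $s(0)\le\sigma$, applying Lemma~\ref{lem:step} $T$ times gives, except with probability $O(T\delta)$,
\begin{equation}\label{eq:close}
\|\bSigma_{\pi(j)}(w_{\pi(j)}-a_j)\|\le\sigma e^{-\kappa T/4}\le\rho^2.
\end{equation}
By \eqref{eq:accurate} with $F=1$, the matrix $\bC=\frac1m\sum_{\mathcal S}xx^\top$ satisfies $\frac12\bI\preceq\bC\preceq2\sigma^2\bI$, except with probability $\delta$. Each update of $v_j$ multiplies $v_j-w_{\pi(j)}$ by $\bI-\bC/(2\sigma^2)$, whose norm is then at most $1-1/(4\sigma^2)$. Hence $\|v_j-w_{\pi(j)}\|\le\veps$ at the end. In total, the ideal run fails with probability $O(kT\delta)$.

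\emph{The real run.} Give both runs the same data and randomness. They coincide unless, in the ideal run, the two meanings of ``matched by $a_j$'' disagree on some point read after $a_j$ was computed. Condition on the past at the time $a_j$ is computed, assume \eqref{eq:close}, and consider such a point.
\begin{itemize}
\item If it comes from $\pi(j)$, its residual is a centered Gaussian with standard deviation at most $\rho^2$. It is unmatched with probability at most $\rho\le\delta$.
\item If it comes from $i\ne\pi(j)$, the standard deviation is at least $\|w_i-a_j\|\ge\Delta-\rho^2\ge\Delta/2$. It is matched with probability at most $2\rho/\Delta=2\delta$.
\end{itemize}
There are at most $N$ pairs of a point and an index $j$, so the real run fails with probability $O(N\delta)$.

\emph{Time.} All matching tests, residuals and cosines cost $O(Nd)$. We never form $\hM(P)=-\frac1m\sum\psi_P(r)xx^\top$; applying it to a vector costs $O(md)$. Since $J=O(k\log(dB/\Delta))$, the $kT$ runs of the power method cost $O(Nd\log(dB/\Delta))$. Since $T\ge\sigma^2$, the updates of the $v_j$ cost $O(Nd\log(2/\veps))$. Given $\hL(1),\dots,\hL(z^{2k})$, the search in \textsc{Fit} costs $(1+1/\xi)^k\poly(k)=B^{O(k^2)}$, and computing $P$ costs $O(kK)$. Each of these is done at most $3kT=B^{O(1)}\log(d/\Delta)$ times.
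\end{proof}

\section{Tools}\label{app:tools}

We use two standard facts \citep[Sections 2.8, 4.2 and 4.4]{Ver18}. The first is Bernstein's inequality: if $\E e^{|Y|/b}\le2$ and $0<t\le b$, then the mean of $m$ independent copies of $Y$ differs from $\E Y$ by more than $t$ with probability at most $2e^{-cmt^2/b^2}$, for an absolute constant $c>0$. The second is that there is a set of at most $9^d$ unit vectors such that every symmetric $d\times d$ matrix $\bA$ has $|v^\top\bA v|\ge\|\bA\|/2$ for some $v$ in the set.

\begin{lemma}[Sample bound]\label{lem:conc}
For fixed $(a,\tau)$, a batch from any mixture satisfying \textbf{(A1)} is accurate with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat $F=z^\ell$ for $0\le\ell\le2k$. For a unit vector $v$, both $Y=\cos(\sqrt{2\ell}\,r)$ and $Y=\cos(\sqrt{2\ell}\,r)\ip{v}{x}^2$ satisfy $\E e^{|Y|/(4\sigma^2)}\le2$. Apply Bernstein's inequality with $t=\xi/2$, for every $\ell$ and every $v$ in the set above. The total failure probability is at most $2(2k+1)(9^d+1)e^{-cm\xi^2/(64\sigma^4)}$, which is at most $\delta$ when $C_0$ is large.
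\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

This appendix is independent of the rest, and its notation is local. We choose covariances that almost cancel the signal in all label-weighted second moments. The passage from there to polynomials is the usual Hermite calculation, as in \citet{DLB25}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The instance.} Let $n=k/4$, and let $t_1,\dots,t_n$ be the Chebyshev nodes of $I=[31/32,1]$. With $T_j$ the Chebyshev polynomials rescaled to $I$, the Lagrange basis is $\ell_i(t)=\frac1n\big(1+2\sum_{j=1}^{n-1}T_j(t_i)T_j(t)\big)$, so $|\ell_i|\le2$ on $I$. Markov's inequality, $\max_I|g'|\le2(\deg g)^2\max_I|g|/|I|$, gives $|\ell_i'|\le128n^2$ on $I$. Put $b_i=-\sum_j2t_j\ell_i'(t_j)$ and $\nu=256n^3$. Then $|b_i|\le\nu$, and
\[
\Lambda(g):=\frac1n\sum_i\big(2t_ig'(t_i)+b_ig(t_i)\big)
\]
vanishes on every $\ell_i$, hence on all polynomials of degree less than $n$.

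For each $i$ and each $e\in\{\pm e_1,\pm e_2\}$, take a component with probability $1/k$ and weight $\sqrt{t_i}\,e$. Its covariance is diagonal, with variance $1$ along $e$, variance $2\nu-1+b_i$ along the other of the first two axes, and variance $\nu$ along the rest. All variances lie in $[1,3\nu]$ and the nodes are $\Omega(n^{-2})$ apart, so $\sigma$ and $\Delta$ are as claimed.

\emph{Its Hermite coefficients.} Let $y=(x_1,x_2)/\sqrt\nu$, let $\mathbf h_j$ be the normalized Hermite tensor of order $j$, and put $\zeta_j(\alpha)=\E[\mathbf h_j(y)\mid\alpha]$ and $\lambda_j=\E\|\zeta_j(\alpha)\|_F^2$.

The univariate normalized Hermite polynomials are $h_j(t)=\E(t+\sqrt{-1}\,Z)^j/\sqrt{j!}$ with $Z\sim\mathcal N(0,1)$. So a centered Gaussian $Y$ of variance at most $3$ has $\E h_j(Y)^2\le\E(Y^2+Z^2)^j/j!\le6^j$. Within a component, $y_1$ and $y_2$ are independent Gaussians of this kind. Hence $\lambda_j\le\sum_{l=0}^j\E[h_l(y_1)^2h_{j-l}(y_2)^2]\le12^j$.

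Given $\alpha$, the law of $y$ is invariant under quarter turns. So $\lambda_j=0$ for odd $j$, and $\E[yy^\top-\bI\mid\alpha]=\beta(\alpha)\bI$ for a scalar $\beta$ with $\lambda_2=\E\beta^2$. Let $\phi_\alpha(t)=(2\pi t)^{-1/2}e^{-\alpha^2/(2t)}$. The label has density $\mu(\alpha)=\frac1n\sum_i\phi_\alpha(t_i)\ge\frac13e^{-3\alpha^2/5}$, and
\[
2\nu\mu(\alpha)\beta(\alpha)=\frac1n\sum_i\phi_\alpha(t_i)\Big(\frac{\alpha^2}{t_i}-1+b_i\Big)=\Lambda(\phi_\alpha).
\]
On the complex disc $|t-1|\le1/4$ we have $|\phi_\alpha(t)|\le e^{-2\alpha^2/5}$. By Cauchy's estimates, the Taylor polynomial of degree $n-1$ at $1$ approximates $\phi_\alpha$ on $I$, together with its derivative, to within $O(4^{-n})e^{-2\alpha^2/5}$. Since $\Lambda$ vanishes on that polynomial, $|\mu\beta|\le O(4^{-n})e^{-2\alpha^2/5}$. Thus $\lambda_2=\int(\mu\beta)^2/\mu=O(2^{-k})$, and
\[
G(u):=\sum_{j\ge0}\lambda_{2j}u^j\le1+O(2^{-k}u+u^2)\qquad\text{for }0\le u\le1/288.
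\]

\emph{Polynomials.} Let $\bV\in\R^{d\times2}$ be the image of $(e_1,e_2)$ under the random rotation, and let $\bV'$ be an independent copy. Then $\E[\mathbf h_j(x/\sqrt\nu)\mid\alpha,\bV]=\bV^{\otimes j}\zeta_j(\alpha)$. The labels are independent of $\bV$ and have the same law under $\mathbb P$ and $\mathbb Q$. Let $D\le c\,2^{-k}d$ be the degree of $f$. Expanding $f$ in Hermite tensors of the covariates and applying Cauchy--Schwarz gives
\[
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le\mathrm{Var}_{\mathbb Q}f\cdot\sum_{0<j_1+\dots+j_N\le D}\E\|\bV^\top\bV'\|^{j_1+\dots+j_N}\,\lambda_{j_1}\cdots\lambda_{j_N}.
\]
Only even totals $j_1+\dots+j_N=2r$ contribute. Each of the four entries of $\bV^\top\bV'$ has $2r$-th moment at most $(2r-1)!!/d^r\le(r/d)^r$, so $\E\|\bV^\top\bV'\|^{2r}\le(4r/d)^r$. The products $\lambda_{j_1}\cdots\lambda_{j_N}$ with total $2r$ sum to at most $u^{-r}G(u)^N$ for any $u>0$. Take $u=16r/d\le8c\,2^{-k}$. For small $c$,
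\[
G(u)^N\le e^{O(N2^{-k}u)}\le e^{O(cr)}\le2^r.
\]
The sum above is therefore at most $\sum_{r\ge1}4^{-r}2^r=1$.
\end{proof}

\end{document}
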